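# The Exact Risk of Optimal Subsampling for Large Scale Linear Model

Claude

*Autonomous unpublished manuscript*

In this paper, we determine the mean squared error of the best subsample of Gaussian covariates, for every subsample size from the dimension upward. We also show that greedy selection can miss it by a polynomial factor.

## A Main results

### A.1 The best subsample

Let $y_i=Z_i^\top\boldsymbol\beta+\varepsilon_i$, $i=1,\dots,N$, where the $Z_i$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_p)$ and the errors are i.i.d., centered, independent of the covariates and of variance $\sigma_\varepsilon^2$. A sampling method inspects the covariate matrix $\mathbf Z$ and keeps a set $S$ of $n\ge p$ rows. Least squares on these rows has conditional mean squared error $\sigma_\varepsilon^2T(\mathbf Z_S)$, where $T(\mathbf A)=\operatorname{tr}\{(\mathbf A^\top\mathbf A)^{-1}\}$. By the Gauss–Markov theorem, reweighting does not help. Define
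$$T^*=\min_{|S|=n}T(\mathbf Z_S),\qquad \kappa=n-p,\qquad \ell=\log(N/n),\qquad H=\log\tbinom Nn .$$

Wang et al. [2023] motivated data averaging by the lower bound $p^2/\{6n(p+\ell)+O_P(n)\}$ for sampling methods, which suggests that little can be gained over uniform sampling when $\ell\ll p$. However, uniform sampling has risk $p/(\kappa-1)$, and this is close to $p/n$ only when $n\gg p$. Their bound measures how much selection can increase the trace of the information matrix. We ask how much it can gain by also reshaping the spectrum. That is, what is $T^*$?

For fixed $p$, one should select by the norm of the covariates; see Glemser and Schwabe [2023]. For an arbitrary matrix, Avron and Boutsidis [2013] proved $T^*\le (N-p+1)T(\mathbf Z)/(\kappa+1)$, which here is of the same order as uniform sampling. See Nikolov et al. [2019] and Kozyrev and Osinsky [2026] for later work in this direction. Shmalo [2026] studied the worst square submatrix of a Gaussian matrix. These results do not determine even the order of $T^*$ when $n$ is close to $p$.

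For $0<h<p/2$, put $x=(p-h)/(p-2h)$ and
$$\tau(h)=\frac{p}{x(\kappa+2h)}\Big(1+\frac{h(p-2h)}{p(\kappa+2h)}\Big),\tag{A.1}$$
$$I(h)=\frac{np}2(x-1-\log x)+\int_0^h\frac{2nt^2}{(\kappa+2t)(p-2t)}\,\mathrm dt.\tag{A.2}$$
The function $I$ increases from $0$ to $\infty$. Let $h_*$ solve $I(h_*)=H$.

**Theorem 1.** *Suppose $p\to\infty$, $n\ge p$ and $\ell/\log\log p\to\infty$. Then $T^*=(1+o_P(1))\,\tau(h_*)$.*

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(a) In probability, $T^*$ has the exact order*
$$\frac{p}{n-p+\sqrt{n\ell}+n\ell/p}.$$

*(b) Uniform sampling is asymptotically optimal, in the sense that $\kappa T^*/p\to1$ in probability, if and only if $\ell=o\{p(1-p/n)^2\}$.*

*(c) If $n=p$ and $\ell=o(p)$, then*
$$T^*=(1+o_P(1))\,\frac{3\sqrt3}{8}\sqrt{\frac{p}{\log(N/p)}}.$$

Thus, when $n$ is close to $p$, optimal selection is worth about $\sqrt{n\ell}$ extra observations. Table A.1 of Wang et al. [2023] includes $N=8\times10^4$ and $p=200$. With $n=N/p$, our asymptotic formula gives $0.57$, whereas uniform sampling gives $1.005$ and the leading term of their lower bound is $0.08$.

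**Remark 1.** For a general nonsingular covariance matrix, the results apply to the prediction error after a change of variables. If an intercept is fitted, the risk of the slopes increases by $\|\mathbf Z_S^+\mathbf 1\|^2/\|(\mathbf I-\mathbf Z_S\mathbf Z_S^+)\mathbf 1\|^2$. The optimal $S$ depends only on the matrices $Z_iZ_i^\top$. Given these, the rows have independent uniform signs. So the numerator has mean $T^*$, and the denominator has mean $\kappa$ and variance at most $2\kappa$. Hence Theorem 1 also holds for the slopes in that model if $\kappa\to\infty$.

### A.2 Greedy selection

Call a rule *greedy* if its $j$th index $i_j$ maximizes a score $\phi_j(i,Z_i;Z_{i_1},\dots,Z_{i_{j-1}})$ among the unselected indices, with ties going to the smallest index. The functions $\phi_j$ are arbitrary, and may be randomized independently of the data. Examples are uniform sampling, pivoted QR, forward selection for a design criterion, and the IBOSS algorithm of Wang et al. [2019].

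**Theorem 2.** *Let $2\le p\le n\le N$ and $L=3\log N$. There is an absolute constant $C$ such that every greedy rule satisfies, with probability at least $1-2/N$,*
$$1+T(\mathbf Z_S)\ge\frac n{\kappa+L}\exp\Big\{-C\Big(\frac L{\kappa+L}\Big)^{1/6}\Big\}.$$
*Conversely, if $p$ is large, $N\ge2n$ and $\log N\le p/2$, some greedy rule has $\mathrm E\,T(\mathbf Z_S)\le Cp/(\kappa+L)$.*

For $n=p$ and $N=p^2$, the best greedy rule has risk of order $p/\log p$, while $T^*$ has order $\sqrt{p/\log p}$. For $\log N\ll\kappa=O(p)$, no greedy rule improves on uniform sampling to first order. Our proof of Theorem 1 is not constructive, and we do not know whether $T^*$ can be attained in polynomial time.

## B Technical lemmas

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order and padded with zeros. We write $(\mathbf A;\mathbf B)$ for vertical concatenation and $\mathbf G_J$ for the rows of $\mathbf G$ indexed by $J$. A Gaussian matrix has i.i.d. standard normal entries.

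**Lemma B.1.** *Let $f_1,\dots,f_m\ge0$ be functions of independent random vectors, each vector being an argument of exactly $j$ of the functions. Then $\mathrm E\prod_af_a^{1/j}\le\prod_a(\mathrm Ef_a)^{1/j}$.*

See Finner [1992].

**Lemma B.2.** *For a density $e^{-U}$ on an open convex set with $\nabla^2U\succ0$, we have $\operatorname{Var}Y\le\mathrm E\{\nabla Y^\top(\nabla^2U)^{-1}\nabla Y\}$.*

See Brascamp and Lieb [1976].

**Lemma B.3.** *Let $t>0$.*

*(a) For $b_i\ge0$ and i.i.d. standard normal $\xi_i$, the sum $\sum b_i(\xi_i^2-1)$ exceeds $2\|b\|_2\sqrt t+2\|b\|_\infty t$ with probability at most $e^{-t}$, and is below $-2\|b\|_2\sqrt t$ with probability at most $e^{-t}$.*

*(b) A $j\times p$ Gaussian matrix has $\sigma_{\min(j,p)}<|\sqrt j-\sqrt p|-t$ with probability at most $2e^{-t^2/2}$.*

*(c) A function of a uniform element of $SO(n)$ that is $K$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-(n-2)t^2/(24K^2)}$.*

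See Laurent and Massart [2000], Lemma 1; Vershynin [2010], Corollary 5.35; and Meckes [2019], Theorem 5.17.

For an $n\times p$ Gaussian matrix $\mathbf G$, the ordered eigenvalues of $\mathbf G^\top\mathbf G$ have density
$$f_{n,p}(\lambda)=\frac{\pi^{p/2}2^{-np/2}}{\prod_{i=1}^p\Gamma(\frac i2)\Gamma(\frac{n-i+1}2)}\prod_{i<j}(\lambda_i-\lambda_j)_+\prod_i\lambda_i^{(\kappa-1)/2}e^{-\lambda_i/2}.\tag{B.3}$$
Let $M_{n,p}(s)=\mathrm Ee^{-sT(\mathbf G)/2}$ and $T_k(\mathbf G)=\sum_{i\le p-k}\sigma_i(\mathbf G)^{-2}$. The next proof integrates out an extreme eigenvalue, as in Edelman [1988].

**Lemma B.4.** *For fixed $k$, $\mathrm Ee^{-sT_k(\mathbf G)/2}\le e^{O(n)}M_{n+k,p-k}(s)$, uniformly in $s>0$.*

*Proof.* In (B.3), bound $(\lambda_i-\lambda_p)_+$ by $\lambda_i$ and integrate $\lambda_p$ over $(0,\infty)$. This gives
$$\int f_{n,p}\,\mathrm d\lambda_p\le\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac p2)\Gamma(\frac{n-p+2}2)}f_{n+1,p-1}\le e^{O(n)}f_{n+1,p-1}.$$
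Apply this bound $k$ times. □

We also use the spread lemma of Alweiss et al. [2021] and Frankston et al. [2021], in the form of Mossel et al. [2022], Theorem 1.2. Suppose a random $n$-element subset of a finite set, $n\ge2$, contains each fixed set $U$ with probability at most $q^{|U|}$. Retain the elements of the finite set independently, with probability at least $C_0q\log n$, where $C_0$ is an absolute constant. Then, with probability at least $0.9$, some set in the support of the random subset is retained entirely.

**Lemma B.5.** *Let $\nu$ be a probability measure on an open set $\mathcal O\subset\mathbb R^{n\times p}$, and let $R\ge1$. Suppose that for every $J$, the law of the rows in $J$ has density at most $R^{|J|}$ with respect to Gaussian measure. Then, with probability at least $1/2$, a sample of $\lceil CRn\log n\rceil$ standard normal vectors contains $n$ distinct vectors forming a matrix in $\mathcal O$. Here $C$ is absolute.*

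*Proof.* Use normal quantiles to cut $\mathbb R^p$ into $m^p$ boxes of equal Gaussian measure. Call an $n$-tuple of boxes good if their product lies in $\mathcal O$. Since $\mathcal O$ is open, good tuples have $\nu$-mass at least $1/2$ for large $m$. Conditioning $\nu$ on them gives a random $n$-element subset of $\{1,\dots,n\}\times\{\text{boxes}\}$ that satisfies the above hypothesis with $q=2R/m^p$.

For each $i\le n$, draw an independent normal sample whose size is Poisson with mean $K=4C_0R\log n$. The pairs $(i,\text{box})$ are occupied independently with probability $1-e^{-K/m^p}$, which is at least $C_0q\log n$ for large $m$. Hence a good tuple is occupied with probability at least $0.9$. The total sample size exceeds $3nK$ with probability at most $1/3$. □

## C Laplace transform of the risk

Let $\mu_s$ be the law on $\mathbb R^{n\times p}$ with density $e^{-sT/2}/M_{n,p}(s)$ relative to Gaussian measure, and let $\mathrm E_s$ be its expectation. This ensemble was studied by Féral [2006] and, in the complex case, by Chen and Its [2010]. Texier and Majumdar [2013] computed large deviations of $T$ at a fixed aspect ratio by the Coulomb gas method. We need estimates that remain valid as $n/p\to1$, and we obtain them from the standard loop equation on the negative real axis. Define
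$$Q(s)=\min_{u>0}\{pu+q(u)^2\},\quad\text{where } q(u)=\tfrac12(s/u-u-\kappa),\qquad \Lambda(s)=\int_0^s\frac{Q(t)}{2t}\,\mathrm dt.$$

**Lemma C.6.** *For all $n\ge p$ and $s>0$, $\;Q(s)-1\le s\,\mathrm E_sT\le Q(s)+\sqrt{Q(s)}+1$.*

*Proof.* Integration by parts in the tilted eigenvalue density, with $f(\lambda)=\lambda/(\lambda+u)$, gives
$$\mathrm E_s\Big[2\sum_if'(\lambda_i)+\sum_{i\ne j}\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}+\sum_if(\lambda_i)\Big(\frac{\kappa-1}{\lambda_i}-1+\frac s{\lambda_i^2}\Big)\Big]=0 .$$
There are no boundary terms since $s>0$. Put $a_i=u/(\lambda_i+u)$ and $Y=\sum a_i$. Multiplying by $u$ and rearranging, we obtain
$$s\,\mathrm E_sT=pu+q(u)^2-(\mathrm E_sY-q(u))^2-\operatorname{Var}_sY+\mathrm E_s\sum_ia_i(1-a_i).\tag{C.4}$$
The last term is at most $\mathrm E_sY$. So the right side is at most $pu+q(u)^2+q(u)+1/4$, and the minimizing $u$ gives the upper bound.

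The ordered singular values have density $e^{-U}$ proportional to
$$\prod_{i<j}(\sigma_i-\sigma_j)(\sigma_i+\sigma_j)\prod_i\sigma_i^\kappa e^{-\sigma_i^2/2-s/(2\sigma_i^2)}.$$
Thus $\nabla^2U\succeq\operatorname{diag}(3s/\sigma_i^4)$, and Lemma B.2 yields
$$\operatorname{Var}_sY\le\mathrm E_s\sum_i\frac{4u^2\lambda_i^3}{3s(\lambda_i+u)^4}\le\frac{4u}{3s}\mathrm E_sY.$$
Since $q(u)$ runs from $+\infty$ to $-\infty$ and $0\le Y\le p$, some $u$ has $\mathrm E_sY=q(u)\le s/(2u)$. For this $u$ the variance is at most $2/3$, and (C.4) gives the lower bound. □

We now relate $Q$ to (A.1) and (A.2). Put
$$u(h)=\frac{h(\kappa+2h)}{p-2h},\qquad s(h)=\frac{h(p-h)(\kappa+2h)^2}{(p-2h)^2}.$$
Both increase from $0$ to $\infty$. The function $pu+q(u)^2$ is convex where $q\ge0$ and increasing where $q<0$. For $s=s(h)$, it is stationary at $u(h)$, where $q=h$. Hence
$$Q(s(h))=pu(h)+h^2=s(h)\tau(h).\tag{C.5}$$
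Write $I=I_1+I_2$ for the two terms of (A.2). Differentiation gives
$$-\frac{s(h)\tau'(h)}2=\frac{np^2h}{2(p-h)(p-2h)^2}+\frac{2nh^2}{(\kappa+2h)(p-2h)}=I_1'(h)+I_2'(h).\tag{C.6}$$
Consequently, $Q(s)$ increases, $Q(s)/s$ decreases, $\Lambda$ is concave, and
$$\Lambda(s(h))=\tfrac12Q(s(h))+I(h),\qquad I_1(h)\ge h^2/4,\qquad I_2\le(2p/n)I_1.\tag{C.7}$$

Call a sequence $(n,p,h)$ with $p\to\infty$ *regular* if
$$n=O(p),\qquad \kappa=O(h),\qquad h^2/p\to\infty,\qquad\limsup h/p<1/2.$$
Along such a sequence, $s=s(h)$ satisfies $s\to\infty$, $s=O(h^2)$ and $I(h)\asymp Q(s)\asymp h^2$.

**Lemma C.7.** *Along a regular sequence, for fixed $k\ge0$ and uniformly in $t\in[s/2,2s]$,*
$$-\log M_{n+k,p-k}(t)=\Lambda(t)+o(h^2).$$
*Moreover, $T/\tau(h)\to1$ in $\mu_s$-probability.*

*Proof.* For $t\le2s$ we have $Q(t)=O(h^2)$. By the definition of $Q$, replacing $(n,p)$ with $(n+k,p-k)$ changes $\sqrt{Q(t)}$ by $O(1)$. So Lemma C.6 gives
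$$-\frac{\mathrm d}{\mathrm dt}\log M_{n+k,p-k}(t)=\frac{Q(t)+O(h)}{2t}.$$
Integration from $p^{-3}$ produces an error $O(h\log p)=o(h^2)$.

The initial values are bounded. Indeed, choosing $u$ with $q(u)=0$ shows $Q(t)\le p\sqrt t$, so $\Lambda(p^{-3})\le1$. Also, $T$ is a sum of at most $p$ inverse chi-squared variables, so a union bound gives $\Pr(T\le4p^3)\ge1/2$. Hence $M_{n+k,p-k}(p^{-3})\ge e^{-2}/2$. This proves the first claim.

For $0<\delta<1/2$, Markov's inequality, the first claim and the monotonicity of $Q$ give
$$\log\mu_s\{T\ge(1+\epsilon)\tau(h)\}\le-\tfrac12Q(s)\{\delta(1+\epsilon)+\log(1-\delta)\}+o(h^2),$$
$$\log\mu_s\{T\le(1-\epsilon)\tau(h)\}\le-\tfrac12Q(s)\{\log(1+\delta)-\delta(1-\epsilon)\}+o(h^2).$$
Both bounds tend to $-\infty$ when $\delta$ is small. □

## D Marginal distributions of the tilted observations

Throughout this section, $(n,p,h)$ is regular. Write $s=s(h)$, $\mu=\mu_s$, $M=M_{n,p}(s)$ and $d=I(h)/n$, so that $d\to\infty$ and $d=O(p)$. Constants may depend on the sequence. The following proposition says that no set of rows carries much more than its share of the log-likelihood ratio $nd$.

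**Proposition 1.** *For $0<\epsilon<1/6$, there is an event $\mathcal E\subset\{T<(1+\epsilon)\tau(h)\}$ with $\mu(\mathcal E)\to1$ and the following property. For every $J$, the marginal of $\mu(\,\cdot\cap\mathcal E)$ on the rows in $J$ has density at most $e^{(1+6\epsilon)|J|d}$ with respect to Gaussian measure.*

Lemma B.1 will give such a bound for *some* set of each size. To pass to *all* sets, we show that sets of equal size have nearly the same singular values, and that the remaining discrepancy costs little.

For a $j\times p$ matrix $\mathbf A$, let $F_j(\mathbf A)=\mathrm Ee^{-sT(\mathbf A;\mathbf B)/2}$, where $\mathbf B$ is an $(n-j)\times p$ Gaussian matrix. Any $j$ rows have density $F_j/M$ under $\mu$. By rotation invariance of $\mathbf B$, $F_j$ is an increasing function of the singular values of $\mathbf A$ alone. Expectations of functions of $\mathbf A$ are taken with $\mathbf A$ Gaussian.

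**Lemma D.8.** *For $j\le p/4$ and $0<\delta<1$, we have $F_j\le Me^{Cjd}$ almost everywhere and $\mathrm EF_j(\mathbf A/\sqrt{1-\delta})\le Me^{C\delta jd}$, where $C$ does not depend on $j$ or $\delta$.*

*Proof.* Rotate the columns so that $\mathbf A=(\mathbf A_1,\mathbf 0)$ with $\mathbf A_1$ invertible, and write $\mathbf B=(\mathbf B_1,\mathbf B_2)$ accordingly. Then
$$T(\mathbf B_2)\le T(\mathbf A;\mathbf B)\le\|\mathbf A_1^{-1}\|_F^2+\|\mathbf B_2^+\mathbf B_1\mathbf A_1^{-1}\|_F^2+T(\mathbf B_2).$$
The first inequality follows from the Schur complement formula. The second holds because the right side is the squared Frobenius norm of a block triangular left inverse of $(\mathbf A;\mathbf B)$.

Let $M'=M_{n-j,p-j}(s)$. The first inequality gives $F_j\le M'$, and so $M\le M'$. The second gives $\mathrm E\{T(\mathbf A;\mathbf B)\mid\mathbf B_2\}\le\theta+(1+\theta)T(\mathbf B_2)$, where $\theta=j/(p-j-1)$. Two applications of Jensen's inequality yield $M\ge e^{-s\theta/2}(M')^{1+\theta}$. By Lemma C.7,
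$$\log(M'/M)\le\theta(s/2-\log M)\le Cjd.$$

Next, diagonalize $\mathbf A^\top\mathbf A$ and $\mathbf B^\top\mathbf B$ simultaneously by congruence. This shows that $T(\mathbf A/\sqrt t;\mathbf B)=\sum_ic_it/\{a_i+t(1-a_i)\}$ with $c_i>0$ and $a_i\in[0,1]$. This function is concave in $t>0$ and at least $T(\mathbf B_2)$. Hence
$$T(\mathbf A/\sqrt{1-\delta};\mathbf B)\ge(1-\delta)T(\mathbf A;\mathbf B)+\delta T(\mathbf B_2).$$
Hölder's inequality now gives $\mathrm EF_j(\mathbf A/\sqrt{1-\delta})\le M^{1-\delta}(M')^\delta$. □

An *interval* of size $j$ is one of the $n$ cyclic shifts of $\{1,\dots,j\}$ modulo $n$.

**Lemma D.9.** *Fix $\epsilon,\delta\in(0,1)$. There are $\alpha>0$ and an integer $k$ such that the following holds with $\mu$-probability tending to one. For all $j$ with $|j-p|\ge\epsilon p$, all sets $J$ and intervals $J'$ of size $j$, and all $i$,*

*(a) $(1-\delta)\sigma_i(\mathbf G_J)^2\le\sigma_i(\mathbf G_{J'})^2$ if $j\le\alpha n$;*

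*(b) $(1-\delta)\sigma_{i+k}(\mathbf G_J)^2\le\sigma_i(\mathbf G_{J'})^2$.*

*Proof.* The law $\mu$ is invariant under left rotations. So for a unit vector $v$, the row $v^\top\mathbf G$ has density $F_1/M\le e^{Cp}$ relative to Gaussian measure. Lemma B.3(a) and a $1/2$-net of size $5^n$ give $\|\mathbf G\|\le C\sqrt p$ with probability tending to one.

The density (B.3) is multivariate totally positive of order two, since each factor $(\lambda_i-\lambda_j)_+$ is totally positive of order two. Hence increasing functions of $\lambda$ are nonnegatively correlated; see Karlin and Rinott [1980]. Write $\mathbf G\mathbf G^\top=\mathbf U\operatorname{diag}(\lambda)\mathbf U^\top$ with $\mathbf U$ independent of $\lambda$. Given $\mathbf U$, both $e^{-sT/2}$ and the singular values of $\mathbf G_{J'}$ increase with $\lambda$. Therefore Lemma B.3(b) also holds for $\mathbf G_{J'}$ under $\mu$. By a union bound, with probability tending to one, all the intervals in question satisfy
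$$\sigma_{\min(j,p)}(\mathbf G_{J'})\ge\epsilon\sqrt p/6.\tag{D.8}$$

Now fix $\mathbf G$ with $\|\mathbf G\|\le C\sqrt p$, and let $\mathbf O$ be uniform on $SO(n)$. By the Hoffman–Wielandt inequality, the average of $k+1$ consecutive singular values of $(\mathbf{OG})_J$ is $C\sqrt{p/(k+1)}$-Lipschitz in $\mathbf O$. Its mean depends on $J$ only through $|J|$. By Lemma B.3(c), it deviates from this mean by more than $\eta\sqrt p$ with probability at most $2e^{-c\eta^2(k+1)n}$.

For $k=0$, this permits a union bound over all indices and all $|J|\le\alpha n$ if $\alpha$ is small. For large fixed $k$, it permits a union bound over all $2^n$ sets. Since $\mathbf{OG}\sim\mu$ when $\mathbf G\sim\mu$, in both cases we obtain
$$\sigma_{i+k}(\mathbf G_J)\le\sigma_i(\mathbf G_{J'})+2\eta\sqrt p.$$
Choose $\eta$ small in terms of $\epsilon$ and $\delta$, and use (D.8). □

*Proof of Proposition 1.* Let $\delta>0$ be small. Take $\alpha\le p/(4n)$ from Lemma D.9(a). Then take $k$ from Lemma D.9(b), applied with $\delta'=\alpha\delta$ in place of $\delta$. Define
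$$\tilde F_j(\mathbf A)=\begin{cases}F_j(\mathbf A/\sqrt{1-\delta}),&j\le\alpha n,\\ \mathrm E_{\mathbf B}\exp\{-(1-\delta')sT_k(\mathbf A;\mathbf B)/2\},&j>\alpha n.\end{cases}$$
On the events of Lemma D.9, for the sets considered there,
$$F_j(\mathbf G_J)\le\tilde F_j(\mathbf G_{J'}).\tag{D.9}$$
For $j\le\alpha n$, this is the monotonicity of $F_j$. For $j>\alpha n$, note that $\tilde F_j$ is invariant under right rotations. After such a rotation of $\mathbf G_{J'}$, part (b) gives $(1-\delta')\mathbf G_J^\top\mathbf G_J\preceq\mathbf G_{J'}^\top\mathbf G_{J'}+\mathbf R$ with $\operatorname{rank}\mathbf R\le k$. Weyl's inequalities then give $T(\mathbf G_J;\mathbf B)\ge(1-\delta')T_k(\mathbf G_{J'};\mathbf B)$, which proves (D.9).

For $j>\alpha n$, Lemmas B.4 and C.7 and the concavity of $\Lambda$ give
$$\log(\mathrm E\tilde F_j/M)\le O(n)+\delta'\Lambda(s)+o(nd)\le C\delta jd$$
for large $p$, with $C$ independent of $\delta$. Lemma D.8 gives the same bound for $j\le\alpha n$. Thus, if $\delta$ was chosen small enough,
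$$\mathrm E\tilde F_j\le Me^{\epsilon jd},\qquad j=1,\dots,n.\tag{D.10}$$

Let $W=e^{-sT(\mathbf G)/2}/M$ be the density of $\mu$. By Lemma C.7 and (C.7), $\log W=(1+o_P(1))nd$ under $\mu$. Define
$$\Pi_j=\prod_{J'}\{\tilde F_j(\mathbf G_{J'})/\mathrm E\tilde F_j\}^{1/j},$$
where the product runs over the $n$ intervals of size $j$. By Lemma B.1, $\Pi_j$ has Gaussian expectation at most one. Hence $\mu(\Pi_j>n^2W)\le n^{-2}$. With $\mu$-probability tending to one, every $j$ therefore has an interval $J'$ with
$$\tilde F_j(\mathbf G_{J'})/\mathrm E\tilde F_j\le\Pi_j^{j/n}\le(n^2W)^{j/n}\le e^{(1+\epsilon)jd}.$$
Together with (D.9), (D.10) and the estimate of $W$, this shows that, with probability tending to one,
$$F_{|J|}(\mathbf G_J)/M\le e^{(1+2\epsilon)|J|d}\quad\text{whenever } \big||J|-p\big|\ge\epsilon p\ \text{ or }\ |J|=n.\tag{D.11}$$

Let $\mathcal E$ be the event that (D.11) holds and $T<(1+\epsilon)\tau(h)$. For $J$ as in (D.11), the restricted marginal density is at most $F_{|J|}/M$, and it vanishes wherever this ratio violates (D.11). So it is at most $e^{(1+2\epsilon)|J|d}$ everywhere.

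Any other $J$ lies in a set of size $\min\{n,\lceil(1+\epsilon)p\rceil\}\le(1+3\epsilon)|J|$, to which this bound applies. Integrating out the extra rows preserves the bound. Since $(1+2\epsilon)(1+3\epsilon)\le1+6\epsilon$, the proposition is proved. □

## E Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We have $n\ell\le H\le n(\ell+1)$. By passing to subsequences, it suffices to treat three cases. In the first two, $n=O(p)$ and $\ell=O(p)$. Then $I_1(h_*)=O(p^2)$, so $x$ is bounded, $\limsup h_*/p<1/2$ and $h_*\asymp\sqrt{n\ell}$.

**Case 1: $n=O(p)$, $\ell=O(p)$ and $\kappa^2=O(H)$.** Here $(n,p,h_*)$ is regular. Take $s=s(h_*)$. A union bound, Lemma C.7 and (C.7) give
$$\Pr\{T^*\le(1-\epsilon)\tau(h_*)\}\le e^{H+(1-\epsilon)Q(s)/2}M_{n,p}(s)=e^{-\epsilon Q(s)/2+o(h_*^2)}\to0.$$

For the upper bound, fix $0<\epsilon<1/12$ and let $I(h)=(1-6\epsilon)n\ell$. The sequence $(n,p,h)$ is also regular. By (C.5) and (C.6), $-\mathrm d\log\tau=2\,\mathrm dI/Q$, so
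$$\log\{\tau(h)/\tau(h_*)\}\le2\{H-I(h)\}/h^2\le C\epsilon+o(1).$$
By Proposition 1, Lemma B.5 applies to $\nu=\mu(\,\cdot\mid\mathcal E)$ with
$$\mathcal O=\{T<(1+\epsilon)\tau(h)\},\qquad R=2e^{(1-36\epsilon^2)\ell}.$$
The $N$ observations contain $\lfloor ce^{36\epsilon^2\ell}/\log n\rfloor$ disjoint samples of the size required there. This number tends to infinity because $\ell/\log\log p\to\infty$. The samples succeed independently, each with probability at least $1/2$. Hence $T^*<(1+\epsilon)\tau(h)$ with probability tending to one. Let $\epsilon\downarrow0$.

**Case 2: $n=O(p)$, $\ell=O(p)$ and $\kappa^2/H\to\infty$.** Now $h_*=o(\kappa)$ and $\tau(h_*)\sim p/\kappa$. Fix a small $\eta>0$ and enlarge the data set to size $N'$, where $\log\binom{N'}n\sim\eta\kappa^2$. This can only decrease $T^*$, and the enlarged problem belongs to Case 1. By (C.7), its parameter $h$ is at most $3\sqrt\eta\,\kappa$. Hence $T^*\ge(1-C\sqrt\eta-o_P(1))p/\kappa$ for every small $\eta$.

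The first $n$ rows have risk $T_0\ge T^*$ with mean $p/(\kappa-1)$. A nonnegative variable that is at least $1-o_P(1)$ and whose mean tends to one converges to one in probability. So $\kappa T_0/p\to1$, and therefore $\kappa T^*/p\to1$.

**Case 3: $n/p\to\infty$ or $\ell/p\to\infty$.** Let $\varphi(y)=y-1-\log y$, and let $x_0>1$ solve $\varphi(x_0)=2H/(np)$. We first check that $\tau(h_*)\sim p/(nx_0)$.

If $n/p\to\infty$, then $I_2=o(I_1)$ by (C.7). If $\ell/p\to\infty$, then $I\le3I_1$ forces $x\to\infty$, and $I_2\le(np/4)\log(2x-1)=o(I_1)$. In both cases $p-2h_*=o(n)$ and $\varphi(x)\sim\varphi(x_0)$. Convexity of $\varphi$ gives $x\sim x_0$, and (A.1) proves the claim.

For the lower bound we use $T(\mathbf Z_S)\ge p^2/\|\mathbf Z_S\|_F^2$, as Wang et al. [2023] did. Since $\varphi((1+\epsilon)x_0)\ge\varphi(x_0)+\varphi(1+\epsilon)$, the Chernoff bound yields
$$\Pr\Big\{\max_{|S|=n}\|\mathbf Z_S\|_F^2>(1+\epsilon)npx_0\Big\}\le e^{-np\,\varphi(1+\epsilon)/2}\to0.$$

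For the upper bound, suppose first that $n/p\to\infty$, and keep the $n$ longest rows. We have $e^\ell\Pr\{\chi_p^2>(1-\epsilon)px_0\}\to\infty$. This follows from Cramér's theorem if $\ell/p$ has a positive finite limit, from the law of large numbers if $\ell/p\to0$, and from the normal tail and $px_0\sim2\ell$ if $\ell/p\to\infty$. So, with probability tending to one, all retained rows have squared length at least $(1-\epsilon)px_0$. Their directions $v_i$ are i.i.d. uniform, so $\|(p/n)\sum v_iv_i^\top-\mathbf I_p\|=o_P(1)$; see Vershynin [2010], Theorem 5.39. This gives the upper bound.

It remains to treat $n=O(p)$ with $\ell/p\to\infty$. Choose an $n\times p$ matrix $\mathbf V$ with unit rows $v_i^\top$ and $\mathbf V^\top\mathbf V=(n/p)\mathbf I_p$. Form $n$ disjoint blocks of $\lfloor N/n\rfloor$ observations, and take from block $i$ the row maximizing $v_i^\top Z$. The selected matrix is $\mathbf{DV}+\mathbf E$, where $\mathbf D$ is diagonal with smallest entry at least $(1-o_P(1))\sqrt{2\ell}$. The rows of $\mathbf E$ are independent standard normal vectors in $v_i^\perp$, so $\|\mathbf E\|=O_P(\sqrt p)$. Hence $T^*\le(1+o_P(1))p^2/(2n\ell)$, and $p^2/(2n\ell)\sim p/(nx_0)$. □

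*Proof of Corollary 1.* In Cases 1 and 2, (A.1) gives $\tau(h_*)\asymp p/(\kappa+\sqrt{n\ell})$, and $n\ell/p=O(\sqrt{n\ell})$. In Case 3, $\tau(h_*)\asymp p/(n+n\ell/p)\asymp p/(\kappa+n\ell/p)$, and $\sqrt{n\ell}\le n+n\ell/p$. This proves (a).

By (A.1),
$$\frac\kappa{x(\kappa+2h_*)}\le\frac{\kappa\,\tau(h_*)}p\le\frac{\kappa(\kappa+3h_*)}{x(\kappa+2h_*)^2}.$$
So the middle term tends to one exactly when $x\to1$ and $h_*=o(\kappa)$. This means $n\ell=o(\kappa^2)$ in Cases 1 and 2, and $\ell=o(p)$ in Case 3, which proves (b).

In (c) we have $h_*=o(p)$, so $I(h_*)\sim3h_*^2/4$ and $\tau(h_*)\sim3p/(4h_*)$. Substitute $H\sim p\ell$. □

## F Proof of Theorem 2

The proof uses a moving barrier in the manner of Batson et al. [2012]. Here the barrier certifies that small eigenvalues are present. For a $j\times p$ matrix $\mathbf A$ and $u>0$, let
$$\Psi_{\mathbf A}(u)=u+u\operatorname{tr}(\mathbf{AA}^\top+u\mathbf I_j)^{-1}=u+u\operatorname{tr}(\mathbf A^\top\mathbf A+u\mathbf I_p)^{-1}+j-p.$$
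If $\mathbf A$ has full rank, this function increases from $(j-p)_+$ to $\infty$. For the empty matrix it equals $u$.

**Lemma F.10.** *Fix $\mathbf A$ and $u$. Let $c=\Psi_{\mathbf A}(u)$, and suppose $D=c+p-j\ge L$. Let $\mathbf A'=(\mathbf A;z^\top)$ with $z$ standard normal. With probability at least $1-2e^{-L}$, for all $\theta\in[1/D,1)$,*
$$\Psi_{\mathbf A'}((1-\theta)u)\ge(1-\theta)\,c\,\Big(1+\frac{1-6\sqrt{L/c}}D\Big).$$

*Proof.* Put $a_i=u/(\lambda_i(\mathbf A^\top\mathbf A)+u)$ for $i\le p$, and $V=u+\sum a_i(1-a_i)$. Then $D=u+\sum a_i$ and $c-V=u^2\operatorname{tr}(\mathbf{AA}^\top+u\mathbf I)^{-2}$. In particular, $V\le\min(c,D)$. Let $\xi_i$ be the coordinates of $z$ in an eigenbasis of $\mathbf A^\top\mathbf A$. By the Sherman–Morrison formula and Lemma B.3(a), with the stated probability,
$$\Psi_{\mathbf A'}(u)-c=\frac{u+\sum a_i(1-a_i)\xi_i^2}{u+\sum a_i\xi_i^2}\ge\frac{(V-2\sqrt{LV})_+}{D+4\sqrt{LD}}\ge\frac{V-6\sqrt{Lc}}D.$$
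The function $\Psi_{\mathbf A'}(u)/u$ is convex. By interlacing, its derivative at $u$ is at most $-(c-V)/u^2$. Hence
$$\Psi_{\mathbf A'}((1-\theta)u)\ge(1-\theta)\{\Psi_{\mathbf A'}(u)+\theta(c-V)\}.$$
Combine the two bounds and use $\theta\ge1/D$. □

*Proof of Theorem 2.* Condition on the randomization of the rule. Put
$$K=\kappa+L,\qquad\rho=(L/K)^{1/6},\qquad m=200\rho K,\qquad\eta=\rho^2/2.$$
For $k=0,\dots,n$, define
$$c_k=(\kappa+m)(1+k/m)^\eta,\qquad D_k=k+m+c_k-c_0,\qquad g_k=1+\frac{1-6\sqrt{L/c_k}}{D_k}.$$
Since $L/m=\rho^5/200$, we have $D_k\ge m\ge L$, $c_0\ge K$ and $6\sqrt{L/c_k}+1/D_k\le\eta$. Therefore
$$c_{k-1}/c_k\le1-\eta/D_k\le g_k(1-1/D_k).\tag{F.12}$$
Let $\mathbf A_k$ consist of the first $n-k$ selected rows, and let $u_k$ solve $\Psi_{\mathbf A_k}(u_k)=c_k$. The quantity $D$ of Lemma F.10 is then $D_k$.

If row $i$ is selected at some step, then deleting it from the data does not change the earlier selections. The selections made without row $i$ are independent of $Z_i$. A union bound over rows and steps thus shows that the conclusion of Lemma F.10 holds at every step, except with probability $2nNe^{-L}\le2/N$.

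By (F.12), we may take $1-\theta=c_{k-1}/(c_kg_k)$ in that lemma. This gives $u_{k-1}\le(1-\theta)u_k$, that is, $c_{k-1}/u_{k-1}\ge g_kc_k/u_k$. Since $u_n=c_n$,
$$1+T(\mathbf Z_S)\ge1+\operatorname{tr}(\mathbf A_0^\top\mathbf A_0+u_0\mathbf I)^{-1}=\frac m{u_0}\ge\frac m{c_0}\prod_{k=1}^ng_k.\tag{F.13}$$
We have
$$\log g_k\ge\frac1{k+m}-\frac{c_k-c_0+1}{(k+m)^2}-\frac{6\sqrt{L/c_k}}{k+m}.$$
Also, $c_k-c_0\le2\eta c_0\sqrt{1+k/m}$ and $\sqrt{L/c_k}\le\rho^3(1+k/m)^{-\eta/2}$. Comparing the sums with integrals gives
$$\sum_{k=1}^n\log g_k\ge\log\frac nm-\frac2m-\frac{4\eta c_0}m-\frac{12\rho^3}\eta\ge\log\frac nm-C\rho.$$
Since $c_0\le K(1+200\rho)$, the first claim follows from (F.13).

For the converse, the first $n$ rows suffice if $\kappa\ge\log N$. Otherwise it is enough to choose $p$ rows with expected risk $O(p/\log N)$, since further rows only decrease $T$. Let $k=\lceil\log N\rceil$. Start with the matrix $\mathbf A$ of the first $p-k$ rows, for which $1+\mathrm E\|\mathbf A^+\|_F^2=(p-1)/(k-1)$. From each of $k$ fresh blocks of size $\lfloor N/(2k)\rfloor$, select the row $z$ whose distance $r$ from the current row space is largest. This is a greedy rule, and each step satisfies
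$$\|(\mathbf A;z^\top)^+\|_F^2=\|\mathbf A^+\|_F^2+(1+\|z^\top\mathbf A^+\|^2)/r^2.$$
Given $\mathbf A$, the projection of $z$ on the row space is standard normal and independent of $r$. Moreover, $r$ dominates the largest of $\lfloor N/(2k)\rfloor$ independent absolute normal variables, so $\mathrm E(r^{-2}\mid\mathbf A)\le C/\log N$. Each step therefore multiplies $1+\mathrm E\|\mathbf A^+\|_F^2$ by at most $1+C/\log N$. The product of the $k$ factors is bounded, which proves the second claim. □
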